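# Distributed Experimentation with Sublogarithmically Many Bayesian Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A central planner who can only discard arms of a Brownian multi-armed bandit can still obtain logarithmic regret from long-lived myopic agents. Lobel, Mani and Reed showed that, over a horizon $T$, this takes order $\log T$ agents when each agent ranks the arms by a posterior mean computed from its own rewards. We keep their model and its standard Gaussian prior, but let the agents know the planner's policy and draw inferences from its inaction. For any fixed number $J\ge2$ of arms, the critical number of agents then falls to order $\log T/\log\log T$.

With $c\log T/\log\log T$ agents and $c>2J(J-1)^2$, we construct a discarding policy whose regret, in every equilibrium, is $O(\log T)$ at each fixed drift vector with a unique best arm. The policy sends no messages. Conversely, if $c<1/2$, the regret at some fixed drift vector is at least $T^{1-2c-o(1)}$ along a sequence of horizons. This holds even if the planner can also send arbitrary private messages and the agents can communicate. Up to a factor depending on $J$, discarding arms therefore needs no more agents than any form of information design.

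## 1. Introduction

Many organizations learn about their options only through people who have no reason to experiment. A regulator learns about treatments from physicians, and a manufacturer learns about products from its salesforce. Lobel et al. [2025] model this as a bandit problem in which a central planner sees the outcomes of many myopic agents and has a single control, the permanent removal of an arm. They show that $12\log T$ agents yield logarithmic regret when the drifts are distinct, and that $o(\log T)$ agents do not.

Their agents use an estimator that can be read as a posterior mean, and their policy can be read as a form of information disclosure. However, the posterior never takes the disclosure into account. Consider a physician who has prescribed the same adequate drug for years. She knows that the regulator would normally have withdrawn the alternatives by now. If it has not, she has learned something about them. A planner who announces its policy can choose what this silence means.

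The first question we ask is whether silence lets the planner work with fewer agents. The agents remain fully myopic, and the planner has no additional control. We show that $O(\log T/\log\log T)$ agents suffice for a fixed number of arms. Our policy commits to the best arm once every arm has been well tested, except that it postpones the commitment when some arm looks exceptionally good. A long silence then has two explanations. Either an exceptional arm exists, or some arm is so poor that nobody stayed with it. We arrange for the first explanation to be more likely than the second by a factor polynomial in the number $I$ of agents. Agents who have all overlooked the best arm therefore go looking for it, and the probability of a collective failure drops from $e^{-\Theta(I)}$ to $e^{-\Omega(I\log I)}$.

The second question is how much further a planner could go with richer instruments. We show that it can gain only a constant factor. The obstacle is that a long-lived agent remembers its own rewards. With prior probability about $1/I$, one arm is so poor that no information keeps any agent on it for more than a bounded time. In those states the planner collects only about $2I\log I$ units of log-likelihood against that arm, and it needs $\log T$.

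Both results use the standard Gaussian prior and evaluate regret at a fixed drift vector as $T\to\infty$. Our upper bound is not uniform in the drifts, and it does not bound the regret averaged over the prior. Under the same criterion, agents who ignore the planner's silence do require order $\log T$ (Proposition 1). The improvement is thus due to the agents' inference.

## 2. Related Work

The closest paper is Lobel et al. [2025]. We use their model, their idea of anchoring on the highest lower confidence bound, and their observation that a myopic agent can be analyzed through crossings of affine boundaries. Continuous-time follow-the-leader strategies go back to Mandelbaum [1987]. Banihashem et al. [2023] study the learning failures of myopic agents, and Hedden and Raghavan [2026] study an observer who pools independent greedy runs.

Our construction pools states in which the planner wants exploration with states in which the explored arm is known to be good. This idea comes from Kremer et al. [2014], Che and Hörner [2018] and Mansour et al. [2020], and is an instance of Bayesian persuasion [Kamenica and Gentzkow, 2011]. Sellke and Slivkins [2021] prove lower bounds for incentive compatible exploration, and Immorlica et al. [2020] obtain exploration by disclosing subhistories. In these bandit models each agent acts once. Our agents accumulate private evidence that can contradict the planner, and this drives our lower bound. Its final step is the change of measure of Lai and Robbins [1985].

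The informativeness of no news is familiar in dynamic persuasion [Ely, 2017]. Chen et al. [2024] design feedback for long-lived forward-looking agents who try a product of unknown quality. Barnea et al. [2026] sustain collaboration among persistent strategic bandit agents by making access to information conditional on compliance. Incentives that operate through future information have no effect on myopic agents. We are not aware of an earlier sublogarithmic bound on the number of agents in the model of Lobel et al. [2025], or of a lower bound for that model that allows communication.

## 3. Model

There are $J\ge2$ arms, $I$ agents and a horizon $T$. The number $J$ is fixed, while $I$ and the planner's policy may depend on $T$. Throughout,
$$L=\log T,\qquad \lambda=\log\log T .$$
The set $\mathbb J_t$ of available arms is nonempty, nonincreasing and right-continuous. By time $t$, agent $i$ has spent effort $\tau^i_j(t)$ on arm $j$ and has earned $X^i_j(t)$ from it. Efforts are nondecreasing, satisfy $\sum_j\tau^i_j(t)=t$, and increase only on available arms. We write $\bar\tau_j=\sum_i\tau^i_j$ and $\bar X_j=\sum_iX^i_j$.

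All these processes are adapted to a right-continuous filtration $(\mathcal G_t)$, which includes any randomization. Under a reference measure $\mathbb P_0$, the $X^i_j$ are orthogonal continuous martingales starting at zero with quadratic variations $\tau^i_j$. The law for a drift vector $\mu\in\mathbb R^J$ is given by
$$\frac{d\mathbb P_\mu}{d\mathbb P_0}\Big|_{\mathcal G_t}=\exp\sum_j\Big(\mu_j\bar X_j(t)-\tfrac12\mu_j^2\,\bar\tau_j(t)\Big).\tag{1}$$
By the theorems of Girsanov and Knight [Revuz and Yor, 1999], under $\mathbb P_\mu$ we have $X^i_j=\mu_j\tau^i_j+B^i_j(\tau^i_j)$ for independent standard Brownian motions $B^i_j$, possibly on an enlarged space. The regret is
$$Z_T(\mu)=\sum_j\big(\max_k\mu_k-\mu_j\big)\,\mathbb E_\mu[\bar\tau_j(T)].$$

The agents believe that the drifts are independent standard normal variables. We write $\mathbb P$ and $\mathbb E$ for the joint law of drifts and outcomes under this prior. The information of agent $i$ is a right-continuous filtration $\mathcal F^i_t\subseteq\mathcal G_t$ containing at least its own efforts, its own rewards and the available set. The agent is **Bayesian myopic** if it spends effort only on available arms that maximize
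$$\tilde\mu^i_j(t)=\mathbb E[\mu_j\mid\mathcal F^i_t],$$
where we take right-continuous versions. A **mechanism** is any specification of the above in which all agents are Bayesian myopic. Since the filtrations are arbitrary, mechanisms include private recommendations, public disclosure and communication among agents.

Our upper bound uses a much smaller class. A **commitment policy** discards all arms but one at one of finitely many dates and does nothing else. We call the planner *silent* until it commits. Agents see only their own histories and the available set. An agent's behavior is then described by its **plan**, the process $(\tau^i,X^i)$ that it follows for as long as the planner is silent. Each plan satisfies the one-agent version of (1), and the plans are independent given $\mu$.

An agent's own data alone give the posterior $q^i_t$, under which the drifts are independent normal variables. Arm $j$ has variance $1/(1+\tau^i_j(t))$ and mean $\hat\mu^i_j(\tau^i_j(t))$, where
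$$\hat\mu^i_j(s)=\frac{\mu_js+B^i_j(s)}{1+s}$$
is the estimator of Lobel et al. [2025]. Let $w^i_t(\mu)$ be the $\mathbb P_\mu$-probability, over the other agents' plans, that the planner is silent at time $t$ given agent $i$'s history. By Bayes' rule, the agent's posterior under silence is
$$\tilde q^{\,i}_t(d\mu)=\frac{w^i_t(\mu)\,q^i_t(d\mu)}{p^i_t},\qquad p^i_t=\int w^i_t\,dq^i_t.\tag{2}$$
For our policy, $p^i_t>0$ at all times before the last date. An **equilibrium** is a profile of plans, each of which spends effort only on arms with the highest mean under (2). Every equilibrium defines a mechanism.

## 4. Single Agent with No Central Planner

We first consider an agent who follows the leader, meaning that it uses only arms with the highest estimate $\hat\mu_j$. Our agents behave this way until the planner's first date. We drop the superscript $i$ when discussing one agent.

The planner will rely on agents whose early experience of all arms but one was very poor.

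**Definition 1.** *For $z\ge4$, an agent is $(j,z)$-loyal if*

*(i) for each $\ell\ne j$, the function $\hat\mu_\ell$ reaches $-z-1$ by effort $2$, and*

*(ii) the function $\hat\mu_j$ reaches $-z$ by effort $z$, always stays above $-z-1$, and exceeds $-z+2$ at every effort $s\ge3z+3$.*

Loyalty is a property of the Brownian paths, so its probability does not depend on anyone's behavior.

**Lemma 1.** *If $z\ge4$, $\mu_j\ge4-z$ and $\max_\ell\mu_\ell\le M$ for some $M\ge0$, then an agent is $(j,z)$-loyal with $\mathbb P_\mu$-probability at least*
$$2^{-J-1}\exp\big(-2z(\mu_j+z)-2(J-1)(z+1)(z+1+M)\big).$$

**Lemma 2.** *Suppose that a $(j,z)$-loyal agent follows the leader, with all arms available, until a time $u\ge3z+2J+1$. Then $\tau_j(u)\ge3z+3$. Moreover, $\tau_\ell(u)\le2$ and $\hat\mu_\ell(\tau_\ell(u))\le-z$ for every $\ell\neq j$.*

In a population of $I$ agents, these lemmas supply users for arms with drifts as low as a small multiple of $-\sqrt{\log I}$.

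## 5. Single Agent with Arbitrary Information

We next bound the extent to which any information can keep an agent on an arm that has paid poorly.

**Theorem 1.** *Consider an agent in any mechanism, two arms $j\neq k$, and numbers $s,\gamma\ge2$. Let $\rho=\inf\{t:\tau_j(t)>s\}$ and*
$$E=\{\rho<T,\ k\in\mathbb J_\rho,\ X_j(\rho)\le-\gamma s\}.$$
*Then*
$$\mathbb E\big[(\mu_k-\mu_j)^+\,1_E\big]\le\exp\Big(-\frac{\gamma^2s}{s+2}\Big).$$

On $E$, the agent continues with arm $j$ after averaging at most $-\gamma$ over $s$ units of effort. It must believe that arm $k$ is even worse, and the prior puts little mass on two arms being poor at once. A single drift near $-\gamma$ has prior probability about $e^{-\gamma^2/2}$, which is far larger than the bound when $s>2$ and $\gamma$ is large. An agent therefore rarely spends much more than two units of effort on a very poor arm, whatever it is told.

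## 6. Multiple Agents with a Central Planner

### 6.1 Regret Bounds

Applying Theorem 1 to all agents at once gives our lower bound.

**Theorem 2.** *Let $0<c<1/2$. For each $T$, take any mechanism with at most $c\log T/\log\log T$ agents. Then there is a fixed $\mu$ with distinct coordinates such that*
$$\limsup_{T\to\infty}\frac{\log Z_T(\mu)}{\log T}\ge1-2c.$$

For comparison, we record a version of Theorem 9 of Lobel et al. [2025] for fixed drift vectors.

**Proposition 1.** *Suppose instead that there are $o(\log T)$ agents who always follow the leader among the available arms. For any discarding policies, there is a fixed $\mu$ with distinct coordinates such that $\limsup_{T}\log Z_T(\mu)/\log T=1$.*

### 6.2 The Proposed Policy

Fix $c>2J(J-1)^2$ and let $I=\lceil cL/\lambda\rceil$. The condition on $c$ allows us to choose $\xi,\varepsilon,\kappa>0$ with
$$2c\xi^2>1,\qquad 2(J-1)(J+2\varepsilon)(2J-2+3\varepsilon)\,\xi^2=1-3\kappa.\tag{3}$$
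Define three levels,
$$x=\xi\sqrt\lambda,\qquad K=(J-2+\varepsilon)x,\qquad\beta=(J+2\varepsilon)x.$$
Drifts above $K$ are the exceptional ones. Drifts below $-\beta$ may be too poor to attract loyal agents. Let $\delta=L^{-1/2}$ and $n=\lceil\log_2L\rceil$. The planner's dates are
$$u_k=2^{k+3}\lambda,\qquad k=0,\dots,n+1,$$
so that $u_n\ge 8L\lambda$ and $u_{n+1}\le32L\lambda$. All statements below are for sufficiently large $T$.

#### 6.2.1 Confidence Bounds and the Discarding Rule

The planner uses the pooled confidence bounds
$$C^\pm_j=\frac{\bar X_j\pm\sqrt{6L(1+\bar\tau_j)}}{\bar\tau_j},$$
with $C_j^\pm=\pm\infty$ if $\bar\tau_j=0$. The *anchor arm* is the arm with the highest $C_j^-$, with ties broken by index.

**Definition 2.** *Agent $i$ vouches for arm $j$ at date $u_k$ if $\tau^i_j(u_k)\ge u_k/2$ and its average reward $X^i_j(u_k)/\tau^i_j(u_k)$ lies in $[-k^{1/4},k^{1/4}]$ when $k<n$, or in $(-\infty,K]$ when $k=n$. A date is covered if every arm is vouched for by at least two agents.*

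**Definition 3.** *The policy $\pi^\circ$ discards all arms except the anchor arm at the first date at which one of the following holds.*

1. *The date is $u_k$ with $k<n$, it is covered, and the anchor arm's lower bound exceeds every other arm's upper bound.*
2. *The date is $u_n$ and it is covered.*
3. *The date is $u_{n+1}$.*

The early dates keep the regret logarithmic on typical sample paths. The final interval $[u_n,u_{n+1})$ recovers from the rare paths on which the best arm has been overlooked. Requiring two agents to vouch lets us bound $w^i_t$ regardless of agent $i$'s own history.

#### 6.2.2 What the Agents Learn from Silence

Extreme drifts make silence likely.

**Lemma 3.** *For any plans, $w^i_t(\mu)\ge3/4$ in each of the following cases:*

*(a) $t<u_{k+1}$ and $\min_j\mu_j\le-k^{1/4}-1$, for some $k<n$;*

*(b) $t<u_{n+1}$ and $\max_j\mu_j\ge K+\delta$.*

A loyal agent believes that it is in case (a). Early silence does not surprise it, so it keeps its arm.

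**Lemma 4.** *Let $k<n$ and $k^{1/4}+4\le z\le\beta+4$. In any equilibrium, the plan of a $(j,z)$-loyal agent has $\tau_\ell(u_{k+1})\le2$ for all $\ell\ne j$.*

If no drift is extreme, loyal agents cover the date $u_n$, and silence beyond it is very unlikely.

**Lemma 5.** *In any equilibrium, $w^i_t(\mu)\le\exp(-L^\kappa)$ for all $t\in[u_n,u_{n+1})$ and $\mu\in[-\beta,K-\delta]^J$.*

An agent who sees silence after $u_n$ thus concludes that some drift is extreme. Unless one of its own estimates has fallen to $-x$, it considers an exceptional arm much more likely than a very poor one, and it searches the arms it knows least about.

**Theorem 3.** *Fix $\mu\in\mathbb R^J$. Uniformly over equilibria, agents $i$ and arms $j$, the plans satisfy*
$$\mathbb P_\mu\big(\tau^i_j(u_{n+1})\le\lambda^2\big)\le L^{-2\xi^2+o(1)}.$$

For an agent who always follows the leader, the corresponding probability stays bounded away from zero.

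#### 6.2.3 Regret under the Proposed Policy

**Theorem 4.** *Let $c>2J(J-1)^2$ and $I=\lceil c\log T/\log\log T\rceil$. For all large $T$, the policy $\pi^\circ$ has an equilibrium. For every $\mu$ with a unique best arm, there are constants $C$ and $T_0$ such that*
$$Z_T(\mu)\le C\log T$$
*for all $T\ge T_0$ and all equilibria. The constants depend on $\mu$, $J$, $c$ and the choices in (3). The policy does not depend on $\mu$.*

Theorems 2 and 4 show that the critical number of Bayesian myopic agents is $\Theta(\log T/\log\log T)$ for fixed $J$, with or without communication. For two arms, the leading constant lies between $1/2$ and $4$.

## 7. Conclusion

When myopic agents understand the planner's policy, the decision not to discard an arm can persuade them to experiment. In the Gaussian model this lowers the number of agents needed for logarithmic regret from order $\log T$ to order $\log T/\log\log T$. No communication scheme lowers the order further.

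We leave two questions open. The first is the leading constant, including whether it must grow with $J$ and whether messages improve it. The second is uniformity in the drifts. Our policy uses states with exceptional arms to persuade the agents, and we give no guarantee for drifts that grow with $T$. Regret averaged over the prior may require more agents.

## References

K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.

I. Barnea, O. Schlisselberg, and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.

Y.-K. Che and J. Hörner. Recommender systems as mechanisms for social learning. *Quarterly Journal of Economics*, 133(2):871–925, 2018.

C.-H. Chen, H. Eraslan, J. Ishida, and T. Yamashita. Optimal feedback dynamics against free-riding in collective experimentation. ISER Discussion Paper 1247, 2024.

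J. C. Ely. Beeps. *American Economic Review*, 107(1):31–53, 2017.

B. Hedden and M. Raghavan. Algorithmic monoculture and its critics. arXiv:2604.06047, 2026.

N. Immorlica, J. Mao, A. Slivkins, and Z. S. Wu. Incentivizing exploration with selective data disclosure. In *EC*, 2020.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

I. Kremer, Y. Mansour, and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 122(5):988–1012, 2014.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

I. Lobel, A. Mani, and J. Reed. Asymptotically efficient distributed experimentation. 2025.

A. Mandelbaum. Continuous multi-armed bandits and multiparameter processes. *Annals of Probability*, 15(4):1527–1556, 1987.

Y. Mansour, A. Slivkins, and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *Operations Research*, 68(4):1132–1161, 2020.

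D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41(5):1410–1429, 1970.

M. Sellke and A. Slivkins. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. In *EC*, 2021.

## A. Appendix

We use two standard facts. For $a,\nu>0$, the process $a+\nu s+B(s)$ reaches zero with probability $e^{-2a\nu}$. Conditional on reaching zero, its hitting time has mean $a/\nu$. Comparison with the line $d(s_0+s)/2$ gives, for $d,s_0>0$,
$$\mathbb P\big(|B(s)|\ge ds\text{ for some }s\ge s_0\big)\le2e^{-d^2s_0/2}.\tag{4}$$

### A.1 Proofs for Section 4

#### A.1.1 Proof of Lemma 1

The estimate $\hat\mu_\ell$ reaches $-z-1$ when $(z+1)+(\mu_\ell+z+1)s+B_\ell(s)$ reaches zero. Raising $\mu_\ell$ to $M$ can only delay this. With drift $M$, the conditional mean of the hitting time is at most one. By Markov's inequality, condition (i) holds for arm $\ell$ with probability at least $\frac12e^{-2(z+1)(z+1+M)}$.

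For arm $j$, let $\nu=\mu_j+z\ge4$ and $V(s)=z+\nu s+B_j(s)$, so that $\hat\mu_j(s)+z=V(s)/(1+s)$. By the same argument, $V$ first reaches zero at a time $\sigma\le z$ with probability at least $\frac12e^{-2z\nu}$. Given this, with probability $1-e^{-2}>\frac12$ we have $B_j(\sigma+s)-B_j(\sigma)>-1-s$ for all $s\ge 0$.

On that event $V(\sigma+s)>3s-1$, so $\hat\mu_j>-z-1$ always. Also $3s-1\ge2(1+\sigma+s)$ whenever $\sigma+s\ge3\sigma+3$. This gives (ii). The arms are independent, so the probabilities multiply. ∎

#### A.1.2 Proof of Lemma 2

Write $Y_\ell=X_\ell/(1+\tau_\ell)$ for the estimates in clock time. Whenever $Y_\ell=-z-1$, we have $Y_\ell<Y_j$ on a right neighborhood of that time, so $\tau_\ell$ does not increase there. Hence $\tau_\ell$ never passes the effort at which $\hat\mu_\ell$ first reaches $-z-1$. This gives $\tau_\ell(u)\le2$, and therefore $\tau_j(u)\ge3z+3$.

We next check that $\min(Y_j,Y_\ell)$ is nonincreasing. The semimartingale $D=Y_j-Y_\ell$ satisfies
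$$d\langle D\rangle=(1+\tau_j)^{-2}d\tau_j+(1+\tau_\ell)^{-2}d\tau_\ell.$$
By the occupation formula, neither effort charges $\{D=0\}$. Thus $Y_j$ moves only on $\{D>0\}$, and $Y_\ell$ moves only on $\{D<0\}$. Tanaka's formula now shows that $\min(Y_j,Y_\ell)=Y_j-D^+$ equals minus one half of the local time of $D$ at zero.

By time $u$, $Y_j$ has visited $-z$ and is again above $-z$. It follows that $Y_\ell(u)\le-z$. ∎

### A.2 Proof of Theorem 1

On $E$, arm $k$ remains available on some right neighborhood of $\rho$, and the agent spends effort on $j$ in every right neighborhood. By myopia and right-continuity, $\tilde\mu_j(\rho)\ge\tilde\mu_k(\rho)$. The event $E$ is known to the agent at the stopping time $\rho$. Optional sampling gives $\mathbb E[(\mu_j-\mu_k)1_E]\ge0$, that is,
$$\mathbb E[(\mu_k-\mu_j)^+1_E]\le\mathbb E[(\mu_j-\mu_k)^+1_E].\tag{5}$$

Let $h=\gamma s/(s+2)\ge1$ and $W=X_j-\mu_j\tau_j$. On $E$ we have $\tau_j(\rho)=s$ and $-W(\rho)\ge(\gamma+\mu_j)s$. The $\mathbb P_\mu$-martingale $\exp(-aW-a^2\tau_j/2)$, with $a=2h/s$, gives
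$$\mathbb P_\mu(E)\le\exp\big(-2h(\gamma+\mu_j)+2h^2/s\big).$$
Since $y^+\le e^{hy}$ for all real $y$, the right side of (5) is at most
$$e^{-2h\gamma+2h^2/s}\;\mathbb E\big[e^{-h(\mu_j+\mu_k)}\big]=e^{-2h\gamma+h^2(s+2)/s}=e^{-\gamma^2s/(s+2)}.\qquad∎$$

### A.3 Proofs for Section 6.1

Let $\mathcal D=[1,2]\times[0,\frac12]^{J-2}$. We write drift vectors as $(\nu,y)$, with $\nu\in\mathcal D$ and $y$ the drift of arm $J$. Let $\theta$ be the smaller of $T/2$ and the time at which arm 1 is discarded.

Suppose that $A\in\mathcal G_\theta$ and that $\bar\tau_J(\theta)\le IT/4$ on $A$. If $\theta<T/2$, the loss under $(\nu,-1)$ is at least $IT/4$. If $\theta=T/2$ and $A$ occurs, the loss under $(\nu,3)$ is at least $IT/4$. Hence
$$Z_T(\nu,-1)+Z_T(\nu,3)\ge\frac T4\Big[\mathbb P_{(\nu,-1)}\big(A,\theta<\tfrac T2\big)+\mathbb P_{(\nu,3)}\big(A,\theta=\tfrac T2\big)\Big].\tag{6}$$

#### A.3.1 Proof of Theorem 2

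Fix $\epsilon\in(0,1)$ and let $r=\sqrt{2(1+\epsilon)\lambda}$. Let $R=\mathcal D\times[-r-1,-r]$ and $\mathbb Q=\mathbb P(\,\cdot\mid\mu\in R)$. The prior probability of $R$ is $\exp(-(\frac12+o(1))r^2)$.

*Step 1: arm $J$ receives little effort under $\mathbb Q$.* Fix $\eta\in(0,1)$ and $s\ge2$. Apply Theorem 1 to agent $i$ with $j=J$, $k=1$ and $\gamma=(1-\eta)r$. If $\tau^i_J(\theta)>s$, then $\rho<\theta$. In that case either $E$ occurs or $X^i_J(\rho)>-\gamma s$. For $\mu\in R$, the exponential martingale bounds the probability of the second alternative by $e^{-\eta^2r^2s/2}$. Since $\mu_1-\mu_J\ge1$ on $R$,
$$\mathbb Q\big(\tau^i_J(\theta)>s\big)\le\exp\Big(-r^2\Big[\frac{(1-\eta)^2s}{s+2}-\frac12-o(1)\Big]\Big)+e^{-\eta^2r^2s/2}.\tag{7}$$

We use (7) twice. For $s=2(1+\epsilon)$ and $\eta$ small, it is $o(1)$. If instead we take $\eta$ small and then $s=\bar s$ a large constant, the bracket is as close to $\frac12$ as we wish. Since $r^2/2=(1+\epsilon)\lambda$, the bound is then $o(1/L)$.

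As $I\le L$, with $\mathbb Q$-probability tending to one no agent exceeds $\bar s$. By Markov's inequality, with probability tending to one at most $2\epsilon I/\bar s$ agents exceed $2(1+\epsilon)$. On these events,
$$\bar\tau_J(\theta)\le N:=2(1+2\epsilon)cL/\lambda.$$

For each $\mu$, the probability that both $\bar\tau_J(\theta)\le N$ and $\bar X_J(\theta)-\mu_J\bar\tau_J(\theta)\le-N$ is at most $e^{-N/2}$. Since $\mu_J\ge -r-1$ on $R$, the event
$$A=\{\bar\tau_J(\theta)\le N,\ \ \bar X_J(\theta)+r\bar\tau_J(\theta)\ge-2N\}$$
satisfies $\mathbb Q(A)\to1$.

*Step 2: change of measure.* Let $b\in[-r-1,-r]$ and $y\in\{-1,3\}$. By (1), the log-likelihood ratio of $(\nu,y)$ to $(\nu,b)$ at time $\theta$ is
$$(y-b)(\bar X_J-b\bar\tau_J)-\tfrac12(y-b)^2\bar\tau_J.$$
On $A$ it is at least
$$-2N(r+4)-\tfrac12N(r+4)^2=-\big(2c(1+\epsilon)(1+2\epsilon)+o(1)\big)L.$$
We substitute this into (6) and average over $b$ to obtain
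$$Z_T(\nu,-1)+Z_T(\nu,3)\ge T^{\,1-2c(1+\epsilon)(1+2\epsilon)-o(1)}\;\mathbb Q(A\mid\nu).$$

The law of $\nu$ under $\mathbb Q$ does not depend on $T$. Thus, along a sequence of horizons, $\mathbb Q(A\mid\nu)\to1$ for almost every $\nu\in\mathcal D$. Let $\epsilon$ decrease to zero through a countable set. For almost every $\nu$, the sum on the left then has upper growth exponent at least $1-2c$, and so does one of its two terms. Almost every $\nu$ has distinct coordinates, none equal to $-1$ or $3$. ∎

#### A.3.2 Proof of Proposition 1

Fix $\nu\in\mathcal D$ with distinct coordinates. Under $(\nu,-1)$, with a constant positive probability, an agent's $\hat\mu_1$ stays above $-1$ forever and its $\hat\mu_J$ reaches $-1$ by effort 2. As in the proof of Lemma 2, such an agent has $\tau_J(\theta)\le2$ and $X_J(\theta)\ge-3$.

Therefore $A=\{\bar\tau_J(\theta)\le2I,\ \bar X_J(\theta)\ge-3I\}$ has probability at least $e^{-O(I)}$. On $A$, the likelihood ratio of $(\nu,3)$ to $(\nu,-1)$ is $\exp(4\bar X_J-4\bar\tau_J)\ge e^{-20I}$. By (6), the two regrets sum to at least $Te^{-O(I)}=T^{1-o(1)}$. Each is trivially $O(IT)$. ∎

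### A.4 Proofs for Section 6.2

Call an agent *regular* on arm $j$ if $|B_j(s)|<s$ for all $s\ge4\lambda$, and $|B_j(s)|<\delta s$ for all $s\ge4L\lambda$. By (4), this fails with probability at most $4L^{-2}$. If a regular agent has $\tau_j(u_k)\ge u_k/2$, its average reward is at distance less than $1$ from $\mu_j$. When $k=n$, the distance is less than $\delta$. For large $T$ we also have $I\le L$ and $n^{1/4}\le K-1$.

#### A.4.1 Proof of Lemma 3

With probability at least $1-4/L\ge3/4$, all agents other than $i$ are regular on the arm with the extreme drift. None of them then vouches for that arm at any date up to $t$. Agent $i$ alone cannot supply two vouchers, so none of these dates is covered. ∎

#### A.4.2 Proof of Lemma 4

Before $u_0$ we have $w_t=1$, so the agent follows the leader. Since $z=O(\sqrt\lambda)$, Lemma 2 applies at $u_0=8\lambda$.

Consider a time $t\in[u_0,u_{k+1})$ such that the agent has used only arm $j$ since $u_0$. For each $\ell\ne j$, the $q_t$-mean of $\mu_\ell$ is at most $-z\le-k^{1/4}-4$, and its variance is at most one. Thus $q_t(\mu_\ell\le-k^{1/4}-1)>2/3$, and Lemma 3(a) gives $p_t\ge1/2$.

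Under $q_t$, the difference $D=\mu_j-\mu_\ell$ has mean greater than 2 and variance at most 2. Since $0\le w_t\le1$, the variance of $w_t$ is at most $p_t(1-p_t)$. By (2) and the Cauchy–Schwarz inequality,
$$\Big|\int D\,d\tilde q_t-\int D\,dq_t\Big|=\frac{|\mathrm{Cov}_{q_t}(D,w_t)|}{p_t}\le\sqrt{\frac{2(1-p_t)}{p_t}}\le\sqrt2 .$$
So arm $j$ is strictly best at time $t$. By right-continuity it is strictly best on a right neighborhood of $t$. The agent therefore cannot begin to use another arm before $u_{k+1}$. ∎

#### A.4.3 Proof of Lemma 5

For each arm $j$, let $z_j=4+\max(-\mu_j,n^{1/4})\le\beta+4$, and apply Lemma 1 with $M=K$. Either $\mu_j+z_j=4$ or $z_j=O(\lambda^{1/4})$. In both cases $z_j(\mu_j+z_j)=o(\lambda)$, uniformly in $\mu$. By (3), the other term in the exponent is at most
$$2(J-1)(\beta+5)(\beta+5+K)=(1-3\kappa+o(1))\lambda.$$
Each agent is therefore both $(j,z_j)$-loyal and regular on $j$ with probability at least $L^{-1+3\kappa-o(1)}-4L^{-2}$.

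The number of such agents other than $i$ is binomial with mean at least $L^{2\kappa}$. By the Chernoff bound, every arm has two of them except with probability at most $J\exp(-L^{2\kappa}/8)\le\exp(-L^\kappa)$. By Lemma 4 with $k=n-1$, each of these agents has $\tau_j(u_n)\ge u_n/2$. Its average reward is below $\mu_j+\delta\le K$. The date $u_n$ is then covered, and the planner commits by $u_n$. ∎

#### A.4.4 Proof of Theorem 3

In this proof $\mu^*$ is the fixed true drift vector, $M=\|\mu^*\|_\infty$, and $\mu$ is the variable of integration in the agent's posterior. Consider the event
$$\hat\mu_\ell(s)>-x\ \text{ and }\ |B_\ell(s)|<\lambda+s\qquad\text{for all }\ell\text{ and all }s\ge0.\tag{8}$$
It fails with probability at most $Je^{-2x(x-M)}+2Je^{-2\lambda}=L^{-2\xi^2+o(1)}$. Call an arm *familiar* once its effort is at least $\lambda^4$.

**Claim.** *On (8), at any time $t\in[u_n,u_{n+1})$ with $\tau_j(t)\le\lambda^2$, no familiar arm has the highest posterior mean.*

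The claim proves the theorem. If (8) held and $\tau_j(u_{n+1})\le\lambda^2$, the agent could spend at most $J\lambda^4$ units of effort during an interval of length $u_n\ge8L\lambda$, which is impossible.

To prove the claim, fix such a time at which some arm is familiar, and drop the subscript $t$. Let $y_\ell>-x$ and $v_\ell\le1$ be the means and variances under $q$. Let $\Psi$ be the standard normal tail function, and set
$$H_\ell=\{\mu_\ell>K-\delta\},\qquad G_\ell=\{\mu_\ell<-\beta\},\qquad S=[-\beta,K-\delta]^J.$$
These sets cover $\mathbb R^J$. All estimates below are uniform over the histories in question.

*Step 1: the agent believes in an exceptional arm.* By Lemma 3(b), for every $\ell$,
$$p\ge\tfrac12\,q(\mu_\ell\ge K+\delta)\ge\tfrac12\Psi\big((K+\delta+x)/\sqrt{v_\ell}\big).\tag{9}$$
Taking $\ell=j$, for which $1/v_j\le1+\lambda^2$, gives
$$p\ge e^{-O(\lambda^3)}.\tag{10}$$
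Next, $q(G_\ell)\le\Psi((\beta-x)/\sqrt{v_\ell})$ and $\beta-x=K+x+\varepsilon x$. Since $\Psi(a)e^{a^2/2}$ is decreasing, (9) implies
$$q(G_\ell)\le e^{-\Omega(\lambda)}p.\tag{11}$$
Lemma 5 and (10) give $\tilde q(S)=o(1)$. Hence $\tilde q(\bigcup_\ell H_\ell)=1-o(1)$.

*Step 2: familiar arms are not exceptional.* If $f$ is familiar, (8) gives $y_f\le M+2$, and $v_f\le\lambda^{-4}$. Both $q(H_f)$ and $\int(\mu_f-M-3)^+dq$ are then at most $e^{-\lambda^4/2}$, which is $o(p)$ by (10). Thus
$$\tilde\mu_f\le M+4,\qquad\tilde q(H_f)=o(1).\tag{12}$$
At most $J-1$ arms are unfamiliar. By Step 1, one of them, say $\ell$, satisfies
$$\tilde q(H_\ell)\ge\frac{1-o(1)}{J-1}.\tag{13}$$

*Step 3: the downside of arm $\ell$ is limited.* We first show that $q(H_k)\le3p$ for every arm $k$. Step 2 covers the familiar arms. For an unfamiliar arm, the standardized versions of the thresholds $K\pm\delta$ are at most $O(\lambda^{5/2})$ and differ by $O(\delta\lambda^2)$. The normal hazard rate at $a$ is at most $1+a^+$, and $\delta\lambda^{9/2}\to0$. Therefore
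$$q(H_k)\le(1+o(1))\,q(\mu_k\ge K+\delta)\le3p,$$
where the last inequality is (9).

Let $g=(-\mu_\ell-x)^+$. Since $y_\ell>-x$ and $v_\ell\le1$, we have $\int g\,dq\le1$ and $\int_{G_\ell}g\,dq\le(\beta+1)q(G_\ell)$. The function $g$ vanishes on $H_\ell$. Under $q$, it is independent of $H_k\cup G_k$ for $k\ne\ell$. Using Lemma 5, (10) and (11),
$$\int g\,d\tilde q\le\frac1p\Big[e^{-L^\kappa}+(\beta+1)q(G_\ell)+\sum_{k\ne\ell}\big(q(H_k)+q(G_k)\big)\Big]\le4J.$$

*Step 4: comparison.* Pointwise, $\mu_\ell\ge-x+(K-\delta+x)1_{H_\ell}-g$. Recall that $K+x=(J-1+\varepsilon)x$. By (13) and Step 3,
$$\tilde\mu_\ell\ge\Big(\frac{\varepsilon}{J-1}-o(1)\Big)x-4J.$$
This tends to infinity, so it exceeds the bound (12) for every familiar arm. ∎

#### A.4.5 Proof of Theorem 4

*Existence.* We construct the plans one interval at a time, starting with $[0,u_0)$, where $w=1$. Suppose that all plans are defined up to $u_k$. They determine $w^i_t$ on $[u_k,u_{k+1})$ as a function of $\mu$ and of agent $i$'s history $h$ up to $u_k$. By (2), the agent's vector of posterior means on this interval is $F(X(t),\tau(t))$, where the function $F$ depends measurably on $h$. The denominator in (2) is positive by Lemma 3(b), so $F$ is continuous by dominated convergence.

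Work under $\mathbb P_0$. On a grid of mesh $1/m$, let the agent devote each cell to an arm that maximizes $F$ at the start of the cell. The laws of $(h,F,X,\tau)$ are tight. Indeed, $(h,F)$ has a fixed law on a Polish space, $\tau$ is 1-Lipschitz, and $X$ is a martingale with Lipschitz quadratic variation.

Take a weak limit as $m\to\infty$. Uniform moment bounds preserve the martingale property of each $X_j$ and of each $X_jX_\ell-1_{\{j=\ell\}}\tau_j$. The functional
$$\sum_j\int_{u_k}^{u_{k+1}}\Big(\max_\ell F_\ell-F_j\Big)\big(X(t),\tau(t)\big)\,d\tau_j(t)$$
is continuous under locally uniform convergence of $F$ and uniform convergence of $X$ and of the 1-Lipschitz paths $\tau$. It tends to zero in probability along the approximations, so it vanishes in the limit. The limit is therefore a myopic continuation of the plan, and (1) defines it under every $\mathbb P_\mu$. Performing this step separately for each agent and each interval gives an equilibrium.

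*Confidence bounds.* Now fix any equilibrium. Let arm 1 be the unique best arm, let $\Delta>0$ be its lead over the second-best arm, and let $M=\|\mu\|_\infty$. With $W_j=\bar X_j-\mu_j\bar\tau_j$, the process
$$(1+\bar\tau_j)^{-1/2}\exp\Big(\frac{W_j^2}{2(1+\bar\tau_j)}\Big)$$
is a Gaussian mixture of exponential martingales [Robbins and Siegmund, 1970]. It reaches $T^2$ with probability at most $T^{-2}$. Since $1+IT\le T^2$, the event $\mathcal C$ that every drift always lies within its confidence bounds has probability at least $1-JT^{-2}$.

An arm with pooled effort at least $N^*=200L/\Delta^2$ has an interval of width less than $\Delta/2$. On $\mathcal C$, arm 1 is therefore the anchor arm whenever $\bar\tau_1\ge N^*$. If all arms have effort at least $N^*$, its lower bound also exceeds every other upper bound.

*The planner usually commits early.* For an integer $k\ge(M+1)^4$, let $z=k^{1/4}+4$ and $a_k=2^{-J-1}e^{-4J(z+1)^2}$. By Lemma 1, an agent is $(j,z)$-loyal with probability at least $a_k$. Since $\log(1/a_k)=O(\sqrt k)$, we can fix $k$, independently of $T$, such that $c\,2^{k+1}a_k\ge200/\Delta^2$.

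With probability $1-e^{-\Omega(I)}$, each arm $j$ has at least $Ia_k/2$ agents who are $(j,z)$-loyal and regular on $j$. By Lemma 4, their plans vouch for $j$ at $u_k$ and supply effort at least
$$\frac{Ia_ku_k}{4}\ge c\,2^{k+1}a_kL\ge N^*.$$
If $\mathcal C$ also holds, the planner commits by $u_k$. The expected commitment time is thus at most
$$u_k+u_{n+1}\big(e^{-\Omega(I)}+JT^{-2}\big)=O(\lambda).$$
The regret incurred before commitment is $O(I\lambda)=O(L)$.

*The planner rarely commits to the wrong arm.* On $\mathcal C$, a commitment before $u_n$ is correct by the separation requirement in Definition 3. A commitment at $u_n$ is also correct, because the two agents who vouch for arm 1 supply effort at least $u_n\ge N^*$.

For the last date, choose $\eta>0$ with $2c\xi^2(1-\eta)>1$, as (3) allows. If at least $\eta I$ plans have $\tau^i_1(u_{n+1})>\lambda^2$, then $\bar\tau_1(u_{n+1})\ge\eta cL\lambda\ge N^*$, and the commitment is correct on $\mathcal C$. The plans are independent. By Theorem 3 and a union bound over sets of agents, the complementary event has probability at most
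$$2^IL^{-(2\xi^2-o(1))(1-\eta)I}=T^{-2c\xi^2(1-\eta)+o(1)}=o\Big(\frac1{IT}\Big).$$
The event $\mathcal C$ also fails with probability $o(1/(IT))$. A wrong commitment costs at most $2MIT$, so the regret incurred after commitment is $o(1)$. Altogether, $Z_T(\mu)=O(\log T)$. ∎
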